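# A Short Proof of the Equivalence between Value-Gradient Learning and Backpropagation Through Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fairbank, Alonso and Prokhorov proved that the critic-learning algorithm VGL(1), with a particular weighting matrix, makes the same weight update as backpropagation through time on a greedy policy. We give a simpler proof of their theorem.**

We attach a Lagrange multiplier to the condition that the action is greedy. The theorem then follows from three partial derivatives of one scalar function and a telescoping sum. No preparatory lemmas are needed, and the derivative of the policy with respect to the weights is never calculated. An example shows that the argument can still apply when that derivative does not exist.

***Index Terms*—Adaptive Dynamic Programming, Value-Gradient Learning, Backpropagation Through Time, Greedy Policy, Lagrange Multipliers**

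## I. Introduction

In adaptive dynamic programming, an agent learns to steer a system so that its accumulated cost is small. In state $x_t\in\mathbb R^n$ it takes an action $u_t\in\mathbb R^m$, pays $U(x_t,u_t)$, and moves to

$$x_{t+1}=f(x_t,u_t). \tag{1}$$

If it reaches a terminal state at step $N$, it pays a last cost $\Phi(x_N)$. With a discount factor $\gamma\in[0,1]$, the total is

$$J=\sum_{t=0}^{N-1}\gamma^t U(x_t,u_t)+\gamma^N\Phi(x_N). \tag{2}$$

A *critic* $\widetilde J(x,w)$ is a smooth function, with weight vector $w$, that estimates the cost remaining from state $x$. A *greedy policy* $\pi(x,w)$ selects a minimiser over $u\in\mathbb R^m$ of

$$\widetilde Q(x,u,w)=U(x,u)+\gamma\widetilde J(f(x,u),w). \tag{3}$$

We write $J(x_0,w)$ for the total cost of following this policy from $x_0$.

Dual Heuristic Programming [1], [2] and its extension, value-gradient learning or VGL(λ) [3]–[5], train the critic's gradient with respect to the state. Under a greedy policy these methods can diverge [6]. The main theorem of Fairbank, Alonso and Prokhorov [5] identifies a stable case. For $\lambda=1$ and a suitable weighting matrix, the critic update is gradient descent on $J(x_0,w)$, and so agrees with backpropagation through time (BPTT) [7].

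The proofs known to us are those of [3, Sec. 2.1], [4] and [5, Sec. III], and they follow a common plan. They derive the BPTT equations from the recursion for the cost-to-go, find the matrix $\partial\pi/\partial w$ by implicit differentiation, and substitute one result into the other. Agrawal *et al.* [8] likewise differentiate the minimiser when they tune greedy policies by BPTT.

Our proof treats greediness as a constraint and gives it a Lagrange multiplier. This device is classical in optimal control [9] and optimal design [10], and LeCun [11] used it to derive backpropagation. In bilevel optimisation it is also standard to replace an inner minimisation by its stationarity condition [12], and to express the outer gradient through a linear system in the inner Hessian [13]. Our contribution is to apply the device to this theorem, where the VGL target and the VGL update turn out to be two partial derivatives of the same function. We assume no result from these works.

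Section II defines the algorithm. Section III proves the theorem, draws its consequences, and compares the proof with the earlier ones. Section IV gives an example, and Section V concludes.

## II. The VGL(1) Algorithm with a Greedy Policy

As in the theorem of [5], the model is deterministic and the actions are unconstrained. We take $f$, $U$, $\Phi$ and $\widetilde J$ to be twice continuously differentiable. They may also depend on a time counter, which we suppress. The critic gradient is $\widetilde G=\partial_x\widetilde J$.

Vectors are columns, and Jacobians are transposed as in [5], so that $\partial_u f$ has $(i,j)$ entry $\partial f^j/\partial u^i$. We fix a start state $x_0$, a weight vector $\bar w$, and their greedy trajectory. A subscript $t$ means evaluation at $(x_t,u_t,\bar w)$. The operator

$$D=\partial_x+(\partial_x\pi)\,\partial_u$$

differentiates with respect to the state while the action follows the policy.

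### A. Greedy Actions

Let

$$q(x,u,w)=\partial_u\widetilde Q=\partial_uU+\gamma\,(\partial_uf)\,\widetilde G(f(x,u),w), \tag{4}$$

and let $H_t=(\partial_u q)_t$ be the Hessian of $\widetilde Q$ in the action. A greedy action is an unconstrained minimiser, so $H_t$ is positive semi-definite and

$$q(x,\pi(x,w),w)=0\qquad\text{for all }x,w. \tag{5}$$

### B. Critic Weight Update

For $\lambda=1$, the *target value gradients* are defined by

$$G'_t=(DU)_t+\gamma\,(Df)_t\,G'_{t+1},\qquad G'_N=(\partial_x\Phi)_N. \tag{6}$$

The weighting matrices of [5] are

$$\Omega_0=0,\qquad \Omega_{t+1}=(\partial_uf)_t^{\top}H_t^{-1}(\partial_uf)_t. \tag{7}$$

Whenever they exist they are positive semi-definite, because $H_t$ is. With learning rate $\alpha>0$, the VGL(1) update is

$$\Delta w=\alpha\sum_t v_t,\qquad v_t=(\partial_w\widetilde G)_t\,\Omega_t\,(G'_t-\widetilde G_t). \tag{8}$$

## III. The Equivalence of VGL(1) and BPTT

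### A. The Main Theorem

The BPTT update is the gradient-descent step $\Delta w=-\alpha\,\partial_wJ(x_0,\bar w)$.

**Theorem 1** (Fairbank, Alonso and Prokhorov [5, eqs. (14)–(15)]). *Suppose that $\pi$ is differentiable at $(x_t,\bar w)$ and that $H_t$ is invertible, at every non-terminal step. Suppose that the greedy trajectory ends at step $N$ for all weights near $\bar w$. Then*

$$\partial_wJ(x_0,\bar w)=-\sum_{t=1}^{N}\gamma^{t+1}v_t. \tag{9}$$

*In particular, for $\gamma=1$ the VGL(1) update (8) is the BPTT update.*

The condition on $N$ is used tacitly in [5], where the terminal and non-terminal cases of the cost-to-go are differentiated separately. Section III-B gives a form of the equivalence without it, and treats trajectories that never end.

*Proof:* Fix $t<N$. Let the constant vector $\mu_t$ solve

$$H_t\,\mu_t=\gamma\,(\partial_uf)_t\,(G'_{t+1}-\widetilde G_{t+1}), \tag{10}$$

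and define a scalar function of three independent arguments,

$$L(x,u,w)=U(x,u)+\gamma f(x,u)^{\top}G'_{t+1}-q(x,u,w)^{\top}\mu_t. \tag{11}$$

Its partial derivatives at step $t$ are

$$(\partial_uL)_t=(\partial_uU)_t+\gamma(\partial_uf)_tG'_{t+1}-H_t\mu_t=q_t=0, \tag{12a}$$

$$(\partial_xL)_t=(DL)_t=(DU)_t+\gamma(Df)_tG'_{t+1}=G'_t, \tag{12b}$$

$$(\partial_wL)_t=-\gamma\,(\partial_w\widetilde G)_{t+1}(\partial_uf)_t^{\top}\mu_t=-\gamma^2v_{t+1}. \tag{12c}$$

Line (12a) uses (10), (4) and (5). In (12b), the first equality holds by (12a), and the second because $q$ vanishes identically along the policy. In (12c), $w$ enters $L$ only through the $\widetilde G$ in (4), and the last equality uses (10), (7) and (8).

Now change $\bar w$ by $\delta w$, and let $\delta$ denote the resulting changes along the greedy trajectory. States and actions are finite compositions of differentiable maps, so $\delta x_t$ and $\delta u_t$ are $O(|\delta w|)$. On both the old and the new trajectory $q=0$, so $L$ changes by exactly $\delta U_t+\gamma\,\delta x_{t+1}^{\top}G'_{t+1}$. Comparing this with the first-order change given by (12) yields

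$$\delta U_t+\gamma\,\delta x_{t+1}^{\top}G'_{t+1}-\delta x_t^{\top}G'_t=-\gamma^2\,\delta w^{\top}v_{t+1}+o(|\delta w|). \tag{13}$$

Multiply by $\gamma^t$ and sum over $t<N$. Since $\delta x_0=0$, the left side telescopes to

$$\sum_{t<N}\gamma^t\,\delta U_t+\gamma^N\delta x_N^{\top}(\partial_x\Phi)_N=\delta J+o(|\delta w|).$$

This proves (9). ∎

### B. Other Discounting and Other Horizons

As an algorithm, BPTT runs the backward recursion (6) and accumulates

$$\Delta w=-\alpha\sum_{t\ge0}\gamma^t b_t,\qquad b_t=(\partial_w\pi)_t\big((\partial_uU)_t+\gamma(\partial_uf)_tG'_{t+1}\big); \tag{14}$$

see [5, eqs. (10)–(11)]. We use (14) only as the definition of that algorithm. The two algorithms agree term by term.

**Corollary 1.** *At any step where $(\partial_w\pi)_t$ and $H_t^{-1}$ exist, and for any value of $G'_{t+1}$, we have $b_t=-\gamma^2v_{t+1}$.*

*Proof:* Consider the gradient of $w\mapsto L(x_t,\pi(x_t,w),w)$ at $\bar w$. By (5) and (11) it is $b_t$. By (12a) and (12c) it is $-\gamma^2v_{t+1}$. ∎

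Hence (14) equals $\alpha\sum_t\gamma^{t+1}v_t$ with no assumption about termination. On an infinite trajectory, either series converges exactly when the other does. If the factor $\gamma^t$ is dropped from (14), the result is (8) with learning rate $\alpha\gamma^2$. This is the variant for general $\gamma>0$ noted at the end of [5, Sec. III-C].

The gradient formula (9) also extends to a trajectory that never ends, for which $J=\sum_{t\ge0}\gamma^tU_t$. Keep the assumptions on $\pi$ and $H_t$. Suppose that states near each $x_t$ are non-terminal, and that $J$ is differentiable at each $(x_t,\bar w)$. As in [5], the targets are then $G'_t=(\partial_xJ)_t$, which satisfy the recursion in (6) by the chain rule. For any $N$, equation (2) holds with $J(x_N,w)$ in place of $\Phi(x_N)$, so summing (13) gives

$$\partial_wJ(x_0,\bar w)=-\sum_{t=1}^{N}\gamma^{t+1}v_t+\gamma^N(\partial_wJ)_N. \tag{15}$$

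Thus (9) holds with $N=\infty$ if and only if the last term tends to zero. The same term is discarded in [5] when its recursion is expanded to obtain the BPTT sum, so we impose no extra condition.

### C. Convergence

The convergence guarantee of [5, Sec. III-D] asks for a smooth cost surface and a small learning rate. The usual descent argument makes this precise.

**Corollary 2.** *Suppose that (9) holds at every weight vector, and that $J(x_0,\cdot)$ is bounded below and has a $K$-Lipschitz gradient. Let $0<\alpha<2/K$. Under the updates $\Delta w=\alpha\sum_t\gamma^{t+1}v_t$, the cost is non-increasing and converges, and its gradient tends to zero.*

*Proof:* Write $g=\partial_wJ$, so that $\Delta w=-\alpha g$ by (9). Integrating the gradient along one update shows that the cost changes by at most

$$g^{\top}\Delta w+\tfrac K2|\Delta w|^2=-\alpha\left(1-\tfrac{K\alpha}{2}\right)|g|^2.$$

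The cost is therefore non-increasing. As it is bounded below, it converges, and the sum of $|g|^2$ over all updates is finite. ∎

### D. Discussion

The proof in [5] establishes four intermediate results and then combines them by substitution:

1. the BPTT sum, by differentiating the cost-to-go recursion in the weights and unrolling it;
2. the identity $G'=\partial_xJ$, by differentiating that recursion in the state;
3. an expression for $\partial_uU$ under a greedy policy (its Lemma 3);
4. an expression for the matrix $\partial_w\pi$, by implicit differentiation (its Lemma 4, the longest step).

The proof of Theorem 1 retains only the content of the third, which is the condition $q=0$. One telescoping sum takes the place of the first two, and the targets enter only through their definition. The fourth is unnecessary because of (12a). The change in the action has coefficient zero, so we never need to know what it is.

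The function $L$ also accounts for the form of $\Omega_t$. Equation (10) is the only choice of multiplier that makes (12a) hold, and inserting it in (12c) produces (7).

The argument needs less than Theorem 1 assumes. Invertibility of $H_t$ served only to solve (10). Differentiability of $\pi$ in the weights served only to bound the movement of the trajectory. Keep the condition on $N$, and suppose merely that $(\partial_x\pi)_t$ exists, that (10) has a solution, and that $\delta x_t,\delta u_t=O(|\delta w|)$. Stopping at the middle expression of (12c), the same proof shows that $J(x_0,\cdot)$ is differentiable at $\bar w$, with

$$\partial_wJ(x_0,\bar w)=-\sum_{t=0}^{N-1}\gamma^{t+1}(\partial_w\widetilde G)_{t+1}(\partial_uf)_t^{\top}\mu_t. \tag{16}$$

Finally, the proof does not use the symmetry of $H_t$. So (9) also holds for a vector critic $\widetilde G$ that is not a gradient, provided that the policy satisfies (5). In that case $\Omega_t$ need not be positive semi-definite.

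## IV. An Example with a Non-Differentiable Greedy Policy

This example confirms that the proof does not depend indirectly on a formula for $\partial_w\pi$. Take a one-step problem with $\gamma=1$, state $x=(y,z)^{\top}$, and $u,w\in\mathbb R^2$. Let

$$f(x,u)=u,\qquad U=0,\qquad \Phi(x)=y+z^3,$$

$$\widetilde J(x,w)=(y-w_1)^2+(z^3-w_1^3-w_2^3)^2.$$

The greedy action is unique:

$$\pi(x,w)=\left(w_1,\ \sqrt[3]{w_1^3+w_2^3}\right)^{\top}.$$

Its second component is homogeneous of degree one in $w$ but is not linear, so $\pi$ is not differentiable at $\bar w=0$. The Hessian there, $H_0=\operatorname{diag}(2,0)$, is singular. Both hypotheses of [5, Lemma 4] therefore fail.

However, $\partial_x\pi=0$ and $\pi=O(|w|)$. Also $G'_1=(1,0)^{\top}$ and $\widetilde G_1=0$, so (10) has the solution $\mu_0=(\tfrac12,0)^{\top}$. Since $(\partial_w\widetilde G)_1=\operatorname{diag}(-2,0)$ and $\partial_uf$ is the identity, (16) gives

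$$\partial_wJ(x_0,0)=(1,0)^{\top}.$$

Direct substitution gives $J(x_0,w)=w_1+w_1^3+w_2^3$, which has this gradient at the origin.

## V. Conclusions

The equivalence between VGL(1) and BPTT follows from the single function (11). Its action derivative is zero, its state derivative is the VGL target, and its weight derivative is $-\gamma^2$ times a term of the VGL update. Summing along the trajectory gives the theorem of [5], for any discount factor and any smooth critic, and the convergence guarantee follows. The argument never calculates how the greedy action responds to the weights, so it also covers some problems in which that response is not differentiable.
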